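\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\hh}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\loss}{\triangle}
\newcommand{\fhat}{\widehat f}
\newcommand{\sn}[1]{\|#1\|_{\mathsf S}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
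\newtheorem{remark}{Remark}

\title{\sffamily\bfseries The Minimax Exponent of Structured Prediction\\ on Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kernel regression with outputs in a Euclidean ball has excess risk of order $(B^2/n)^{1/2}$ in every output dimension, where $B$ is the norm of the target. We ask what replaces this rate when the outputs are positive definite matrices in a geodesic ball of radius $R$ and the loss is the squared affine-invariant distance. We prove that the optimal dimension-free exponent is
\[
\min\Big\{\frac12,\ \frac4\pi\arctan\frac1{\sinh(R/2)}\Big\}.
\]
It is Euclidean up to $R=2\arsinh(1+\sqrt2)$ and then decreases to zero. The standard structured prediction estimator has an earlier transition: it is optimal for $R<2\arsinh 1$ and has no dimension-free guarantee for $R>2\arsinh 1$. A multiscale Riemannian gradient method reaches the optimal exponent at every radius.
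\end{abstract}

\section{Introduction}

Many regression problems have outputs on a Riemannian manifold, covariance matrices being a standard example. Rudi, Ciliberto, Marconi and Rosasco \cite{rudi} approached them through the structured prediction framework of \cite{cil16,cil20}. They showed that, on a compact convex set, the squared geodesic distance is a bilinear form in a Hilbert space embedding of the outputs. Learning then reduces to kernel ridge regression, and the geometry enters the resulting bound through a multiplicative constant. They left open how the manifold affects the learning rate and whether their optimization step can be given a guarantee. Their first experiment, on positive definite matrices of increasing size, suggests a precise form of the statistical question. With Euclidean outputs, the rate is indifferent to the output dimension. Does the same hold on the positive definite cone?

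Later work points towards a positive answer. Within Fr\'echet regression \cite{petersen}, local averaging with nonnegative weights satisfies Euclidean-type bounds in nonpositive curvature, with no entropy condition on the outputs \cite{schotz,im}. Dimension-free kernel rates are known for outputs on spheres \cite{matteo}. For kernel ridge weights, which may be negative, upper bounds in general metric spaces are proved in \cite{seo} under conditions on the spectrum of the kernel and on the complexity of the noise. Convergence to stationary points of signed objectives is studied in \cite{zhou}. We know of no earlier lower bound showing that a nonpositively curved output space changes the exponent of the rate.

We show that it does, and we compute the exponent. Let the outputs lie within distance $R$ of the identity, let $B$ bound the norm of the conditional mean embedding, and put $t=B^2/n$. There are two critical radii,
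\[
R_1=2\arsinh 1\approx1.76,\qquad R_2=2\arsinh(1+\sqrt2)\approx3.23,
\]
and the best bounds in terms of $t$ that hold for all matrix sizes are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Radius & Estimator of \cite{rudi} & Best estimator\\
\midrule
$R<R_1$ & $t^{1/2}$ & $t^{1/2}$\\
$R_1<R<R_2$ & does not tend to $0$ & $t^{1/2}$\\
$R\ge R_2$ & does not tend to $0$ & $t^{\frac4\pi\arctan(1/\sinh(R/2))+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
The angle in the last entry is Lobachevsky's angle of parallelism at distance $R/2$. The slow rate holds although the loss is analytic and strongly geodesically convex, and it already appears for matrices of size $O(\log n)$. It cannot be read from bounds on curvature and injectivity radius, since in hyperbolic space the exponent is $1/2$ at every radius.

The upper bound rests on a holomorphic deformation of a pair of matrices, combined with Carleman's formula for analytic continuation \cite{aizenberg}. The lower bound uses averaging operators on spheres. That these operators obstruct Hilbert space factorizations in higher rank is an idea of Lafforgue \cite{lafforgue} and of Lafforgue and de la Salle \cite{lds}. The link between high-dimensional spheres and power series goes back to Schoenberg \cite{schoenberg}.

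Section~\ref{sec:setting} fixes the model, Section~\ref{sec:theory} states the results and Section~\ref{sec:alg} describes the optimal algorithm. Complete proofs are in the appendix.

\section{Structured Prediction with Positive Definite Outputs}\label{sec:setting}

Give the cone of real $m\times m$ positive definite matrices the metric $\scal{E}{E'}_Z=\tr(Z^{-1}EZ^{-1}E')$. This is a Hadamard manifold with sectional curvature in $[-1/2,0]$. Its squared distance and inverse exponential map are \cite{bhatia}
\[
\loss(Z,Y)=d(Z,Y)^2=\|\log(Z^{-\frac12}YZ^{-\frac12})\|_F^2,\qquad
\Log_ZY=Z^{\frac12}\log(Z^{-\frac12}YZ^{-\frac12})Z^{\frac12},
\]
and $\Log_ZY$ is the gradient of $-\frac12\loss(\cdot,Y)$. The output space is the compact convex ball $\Y_R=\{Y:\|\log Y\|_F\le R\}$. For a distribution $\rho$ on $\X\times\Y_R$, the risk of $f:\X\to\Y_R$ is $\E(f)=\int\loss(f(x),Y)\,d\rho$, and $f^*$ denotes its minimizer. We write
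\[
S_R=\sinh(R/2),\qquad \theta_R=\frac4\pi\arctan\frac1{S_R},\qquad L=1+2R .
\]
Thus $\theta_{R_1}=1$ and $\theta_{R_2}=1/2$. Constants $c,C>0$ may depend on $R$ and on fixed exponents. They never depend on $m$, $n$, $B$, the kernel or the distribution.

We use the following standard facts. The nearest point projection $\Pi$ onto $\Y_R$ is nonexpansive. For $Y\in\Y_R$, the Hessian of $\frac12\loss(\cdot,Y)$ lies between $1$ and $L$ on $\Y_R$. Hence a probability measure $\nu$ on $\Y_R$ has a unique mean $Z^*\in\Y_R$, which is the zero of $v(Z)=\int\Log_ZY\,d\nu(Y)$. For $Z\in\Y_R$ and $d=d(Z,Z^*)$,
\begin{equation}\label{eq:convex}
d^2\le\int\big(\loss(Z,Y)-\loss(Z^*,Y)\big)d\nu\le Ld^2,\quad
\scal{v(Z)}{\Log_ZZ^*}_Z\ge d^2,\quad |v(Z)|_Z\le Ld .
\end{equation}
In particular $f^*(x)$ is the mean of $\rho(\cdot|x)$. The comparison inequality of \cite[Lemma 5]{zhang} gives, for $Z,Y\in\Y_R$ and every tangent vector $E$ at $Z$,
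\begin{equation}\label{eq:cosine}
\loss(\Exp_ZE,Y)\le\loss(Z,Y)-2\scal{E}{\Log_ZY}_Z+L|E|_Z^2 .
\end{equation}

\subsection{The Estimator and the Model}

Let $k$ be a measurable kernel on $\X$ with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\F$. Given independent samples $(x_i,Y_i)_{i=1}^n$ from $\rho$, the estimator of \cite{rudi} is any measurable selection
\begin{equation}\label{eq:sp}
\fhat_\lambda(x)\in\argmin_{Z\in\Y_R}\sum_{i=1}^n\alpha^\lambda_i(x)\loss(Z,Y_i),\qquad
\alpha^\lambda(x)=(K+n\lambda I)^{-1}K_x,
\end{equation}
where $K_{ij}=k(x_i,x_j)$ and $(K_x)_i=k(x,x_i)$. The rates in \cite{cil16,rudi} assume that the conditional mean of an embedding $\psi(Y)\in\hh$ belongs to $\hh\otimes\F$. To obtain a model that does not depend on a choice of embedding, we impose this for all of them.

\begin{assumption}\label{asm}
For every separable Hilbert space $\hh$ and Borel map $\psi:\Y_R\to\hh$ with $\|\psi\|\le1$, the function $x\mapsto\EE[\psi(Y)|x]$ agrees almost surely with an element of $\hh\otimes\F$ of norm at most $B$.
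\end{assumption}

\noindent Let $\PP(B)$ be the class of such distributions, with $B\ge1$. By the little Grothendieck theorem \cite{pisier}, the assumption is equivalent, up to a universal factor in $B$, to $\|\rho(A|\cdot)\|_\F\le B$ for every Borel set $A$; we will not need this equivalence. Our upper bounds hold for every kernel. Our lower bounds hold for the \emph{linear kernel}, by which we mean $k(x,x')=\scal{x}{x'}$ on the unit ball of $\ell^2$.

\subsection{The Size of a Loss Embedding}

The structure encoding loss function (SELF) property of \cite{cil16,rudi} has the following quantitative form.

\begin{definition}[SELF norm]
For a function $h(z,Y)$, let $\sn h$ be the infimum of $\sup_z\|\varphi(z)\|\sup_Y\|\psi(Y)\|$ over representations $h(z,Y)=\scal{\varphi(z)}{\psi(Y)}$ in a separable Hilbert space, with $\psi$ Borel. For a field $G(Z,Y)$ of tangent vectors at $Z$, let $\sn G$ be the norm of $\scal{G(Z,Y)}{E}_Z$, with $z=(Z,E)$ and $|E|_Z\le1$. Unless otherwise stated, $Z$ and $Y$ range over $\Y_R$.
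\end{definition}

\noindent This is the factorization, or Schur multiplier, norm \cite{pisier}, and it is the best embedding constant in the sense of \cite{cil20}. Any representation $\loss(Z,Y)=\scal{\psi(Z)}{V\psi(Y)}$ as in \cite{rudi} has $\|V\|\sup\|\psi\|^2\ge\sn\loss$. Tensor products and direct integrals show that the norm is submultiplicative, and subadditive under sums and integrals of measurable families of representations. For complex $h$ we use complex Hilbert spaces; then $\sn{\re h}\le\sn h$. We write $\|G\|_\infty=\sup|G(Z,Y)|_Z$, which is at most $\sn G$.

\section{Characterization of the SELF Norm on the Cone}\label{sec:theory}

The loss is SELF for every $m$ and $R$ by \cite{rudi}. Our first result shows how its norm depends on the dimension.

\begin{theorem}[Critical Radius for the Embedding]\label{thm:self}
If $R<R_1$, then $\sn\loss$ and $\sn{\Log}$ are bounded uniformly in $m$. For every $R$, both are at most $e^{Cm}$. If $R>R_1$, then $\sn\loss\ge e^{cm}$ for all large $m$.
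\end{theorem}

\noindent Beyond $R_1$, an embedding of bounded size can only be approximate. The next result gives the trade-off between size and accuracy.

\begin{theorem}[Approximate Embeddings]\label{thm:approx}
Let $0<\theta<\min\{1,\theta_R\}$. There are explicit fields $G_\tau$, $\tau\ge0$, such that for every $m$,
\[
\|\Log-G_\tau\|_\infty\le Ce^{-\theta\tau},\qquad \sn{G_\tau}\le Ce^{(1-\theta)\tau}.
\]
\end{theorem}

\noindent\emph{Outline of the proof.} The details are in Appendices~\ref{app:self} and~\ref{app:approx}.

\smallskip\noindent{\bf Step 1: Reduction to a determinant.} We write $\Log_ZY-\Log_ZI$ as an average of ratios. The numerators have bounded SELF norm. The denominators are $\det(I-UV)$, with $U$ a function of $Z$ and $V$ a function of $Y$.

\smallskip\noindent{\bf Step 2: Deformation.} After a rescaling, we multiply the positive part of $U$ by a complex number $w$ and divide the positive part of $V$ by $w$. The reciprocal determinant has bounded SELF norm when $|w|=1$. For $|w|\ge1$ it stays bounded, uniformly in $m$, on compact sets that avoid the negative axis.

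\smallskip\noindent{\bf Step 3: Continuation.} The value we need sits at a real $w$ that is at most about $S_R^2$. We recover it from the unit circle by Carleman's formula. For $R>R_1$, the harmonic measure of that circle in the slit plane, seen from $S_R^2$, is $\theta_R$.

\subsection{Statistical Consequences}

The radius $R_1$ is a threshold for the estimator \eqref{eq:sp} itself.

\begin{theorem}[The Standard Estimator]\label{thm:sp}\
\begin{enumerate}
\item[(a)] Let $n\ge B^2$ and $\lambda=1/(B\sqrt n)$. For every kernel and every $\rho\in\PP(B)$,
\[
\EE\,\E(\fhat_\lambda)-\E(f^*)\le 2L\sn{\Log}^2\,(B^2/n)^{1/2}.
\]
For $R<R_1$ this is at most $C(B^2/n)^{1/2}$, and $O(\log n)$ steps of projected Riemannian gradient descent on \eqref{eq:sp} give a bound of the same order.
\item[(b)] Let $R>R_1$ and take the linear kernel. For all large $m$ there are $B,n$ with $B^2/n=3/m^2$ such that, for every $\lambda>0$, some $\rho\in\PP(B)$ has $\EE\,\E(\fhat_\lambda)-\E(f^*)\ge c$.
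\end{enumerate}
\end{theorem}

\noindent Our main result concerns arbitrary estimators.

\begin{theorem}[Minimax Exponent]\label{thm:main}
Let $R>0$, $\vartheta_R=\min\{1/2,\theta_R\}$ and $t=B^2/n\le1$.
\begin{enumerate}
\item[(a)] Let $0<\vartheta<\vartheta_R$, or let $\vartheta=1/2$ and $R<R_2$. For every $m$ and every kernel, the estimator of Section~\ref{sec:alg} satisfies
\[
\sup_{\rho\in\PP(B)}\big(\EE\,\E(\fhat)-\E(f^*)\big)\le Ct^{\vartheta}.
\]
\item[(b)] Take the linear kernel and let $\vartheta>\vartheta_R$. If $t\le1/C$, $m\ge C\log(1/t)$ and $B\ge t^{-C}$, then
\[
\inf_{\fhat}\sup_{\rho\in\PP(B)}\big(\EE\,\E(\fhat)-\E(f^*)\big)\ge ct^{\vartheta},
\]
where the infimum is over all estimators. The left side is also at least $ct^{1/2}$ for all $m\ge1$, $B\ge2$ and $t\le1$.
\end{enumerate}
\end{theorem}

\noindent The lower bound uses predictions with one large eigenvalue and observations with one small eigenvalue. Their distance is an analytic function of the inner product of the two eigenvectors, with a singularity near $i/S_R$. We turn this singularity into perturbations of the conditional law that have small norm and still move its mean.

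\begin{remark}[Reading the exponent]
In terms of sample size, the number of observations per unit of $B^2$ that guarantees excess risk $\varepsilon$ is $\varepsilon^{-1/\vartheta_R+o(1)}$. For example $\vartheta_R\approx0.254$ at $R=\log100$, and $\vartheta_R\sim\frac8\pi e^{-R/2}$ as $R\to\infty$. Part (b) applies with $B^2=n^{1-\delta}$ for small $\delta>0$ and $m=O(\log n)$. So the exponent cannot be improved even if the bound is allowed a factor polynomial in $m$ and $\log n$. The theorem is about bounds uniform in $m$ and $B$, and makes no lower bound claim beyond $t^{1/2}$ when either is fixed. Indeed, Theorems~\ref{thm:self} and~\ref{thm:sp} always give $e^{Cm}t^{1/2}$.
\end{remark}

\noindent No such transition occurs in constant negative curvature.

\begin{proposition}[Hyperbolic Outputs]\label{prop:hyp}
On a ball of any radius $R$ in real hyperbolic space, $\sn{\Log}$ is bounded uniformly in the dimension. Hence \eqref{eq:sp} has expected excess risk at most $Ct^{1/2}$ under the conditions of Theorem~\ref{thm:sp}(a).
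\end{proposition}

\section{A Multiscale Algorithm}\label{sec:alg}

The algorithm changes Riemannian gradient descent in two ways. It splits the gradient into scales, each with its own ridge parameter, and it uses fresh data at every step. It takes $R$ and $B$ as inputs. In Theorem~\ref{thm:approx} choose $\theta=\vartheta$ if $\vartheta<1/2$, and any $\theta\in(1/2,\min\{1,\theta_R\})$ if $\vartheta=1/2$.

\subsection{Estimating the Gradient}

Put $H_0=G_0$ and $H_\ell=G_\ell-G_{\ell-1}$ for $\ell\ge1$. For a batch of $n'\ge B^2$ samples, define
\begin{equation}\label{eq:vhat}
\widehat v(x,Z)=\sum_{\ell=0}^{J}\sum_{i=1}^{n'}\alpha_i^{\lambda_\ell}(x)H_\ell(Z,Y_i),\qquad
\lambda_\ell=\frac{e^{-\ell}}{B\sqrt{n'}},\qquad J=\Big\lfloor\frac12\log\frac{n'}{B^2}\Big\rfloor,
\end{equation}
with the weights computed on that batch. Fine scales have small amplitude and large SELF norm, so they are regularized less. No embedding has to be computed: by \eqref{eq:Gtau}, $G_\tau$ is a double integral of expressions in $m\times m$ matrices, which we assume to be evaluated exactly.

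\subsection{Optimization on the Manifold}

Let $\gamma=1/(4L^3)$ and $q=1-\gamma/2$. Let $T\ge1$ be the largest integer with $(1-q)q^{T-1}n\ge2B^2$, and let $T=0$ if there is none. Form disjoint batches of sizes $n_j=\lfloor(1-q)q^{T-j}n\rfloor$ for $1\le j\le T$, and let $\widehat v_j$ be \eqref{eq:vhat} on batch $j$. For a test point $x$, set
\begin{equation}\label{eq:rgd}
Z_0=I,\qquad Z_j=\Pi\big(\Exp_{Z_{j-1}}(\gamma\,\widehat v_j(x,Z_{j-1}))\big),\qquad \fhat(x)=Z_T .
\end{equation}
There are $O(\log n)$ steps, each with $O(\log n)$ scales.

\section{Conclusions}

On the positive definite cone, the radius of the output set determines the dimension-free learning exponent. One threshold marks the end of bounded loss embeddings and of the estimator built on them. A second, larger threshold marks the end of the Euclidean rate for all estimators. We have not determined the behavior of \eqref{eq:sp} at exactly $R=R_1$, nor the subpolynomial factors for $R\ge R_2$. It would also be of interest to compute the exponent for other families of symmetric spaces, such as Grassmannians.

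{\small
\begin{thebibliography}{99}
\bibitem{aizenberg} L. Aizenberg. \emph{Carleman's Formulas in Complex Analysis}. Kluwer, 1993.
\bibitem{atkinson} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bhatia} R. Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{cil16} C. Ciliberto, L. Rosasco and A. Rudi. A consistent regularization approach for structured prediction. \emph{NIPS}, 2016.
\bibitem{cil20} C. Ciliberto, L. Rosasco and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. \emph{JMLR} 21, 2020.
\bibitem{gr} I. Gradshteyn and I. Ryzhik. \emph{Table of Integrals, Series, and Products}. Academic Press, 2007.
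\bibitem{im} C. J. Im and D. Kurisu. Robust local Fr\'echet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757, 2026.
\bibitem{lafforgue} V. Lafforgue. Un renforcement de la propri\'et\'e (T). \emph{Duke Math. J.} 143, 2008.
\bibitem{lds} V. Lafforgue and M. de la Salle. Noncommutative $L^p$-spaces without the completely bounded approximation property. \emph{Duke Math. J.} 160, 2011.
\bibitem{matteo} B. Matteo, A. Stoecker and S. Tavakoli. Infinite-dimensional spherical kernel ridge regression. arXiv:2606.00181, 2026.
\bibitem{mourtada} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360, 2022.
\bibitem{petersen} A. Petersen and H.-G. M\"uller. Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 2019.
\bibitem{pisier} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
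\bibitem{rudi} A. Rudi, C. Ciliberto, G. M. Marconi and L. Rosasco. Manifold structured prediction. arXiv:1806.09908, 2018.
\bibitem{schoenberg} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.
\bibitem{schotz} C. Sch\"otz. Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.
\bibitem{seo} J. Seo, K. Kim and J. Kim. Semi-supervised kernel ridge Fr\'echet regression. arXiv:2610.05388, 2026.
\bibitem{sra} S. Sra. Positive definite matrices and the S-divergence. \emph{Proc. Amer. Math. Soc.} 144, 2016.
\bibitem{zhang} H. Zhang and S. Sra. First-order methods for geodesically convex optimization. \emph{COLT}, 2016.
\bibitem{zhou} Y. Zhou and C. A. Uribe. Proximal DCA for Fr\'echet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097, 2026.
\end{thebibliography}}

\appendix
\section*{Appendix}

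Appendices~\ref{app:self} to~\ref{app:main} prove Theorems~\ref{thm:self} to~\ref{thm:main} in order, and Appendix~\ref{app:hyp} proves Proposition~\ref{prop:hyp}. For matrices and operators, $\|\cdot\|$ is the operator norm.

\section{Proof of Theorem~\ref{thm:self}}\label{app:self}

\subsection{Auxiliary Results}

The first lemma consists of two classical Fock space identities.

\begin{lemma}\label{lem:fock}
Let $X(z)$ and $X'(Y)$ be complex $m\times m$ matrices of Frobenius norm at most $a$, with $X'$ Borel. Then $\sn{\det(I+XX')}\le e^{a^2}$. If also $\|X\|,\|X'\|\le\kappa<1$, then $\sn{\det(I-XX')^{-1}}\le e^{a^2/(1-\kappa^2)}$.
\end{lemma}

\begin{proof}
Exterior and symmetric powers give
\[
\det(I+XX')=\sum_{j\ge0}\tr(\wedge^jX\,\wedge^jX'),\qquad
\det(I-XX')^{-1}=\sum_{j\ge0}\tr(\mathrm{Sym}^jX\,\mathrm{Sym}^jX').
\]
Each is an inner product in a direct sum of Hilbert--Schmidt spaces. The squared norms of the vectors attached to $X$ are $\det(I+X^*X)\le e^{a^2}$ and $\det(I-X^*X)^{-1}\le e^{a^2/(1-\kappa^2)}$. The same holds for $X'$.
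\end{proof}

For $s\in(0,1)$ put $Z_s=sI+(1-s)Z$, $Y_s=(1-s)I+sY$, $c_s=\sqrt{s(1-s)}$ and
\[
U_s=c_s(Z-I)Z_s^{-1},\qquad V_s=c_s(Y-I)Y_s^{-1},\qquad D_s=\det(I-U_sV_s).
\]
Multiplying out gives
\begin{equation}\label{eq:factor}
M_s:=(1-s)Z+sY=Z_s(I-U_sV_s)Y_s,
\end{equation}
so $D_s>0$. With $u=\log\frac{s}{1-s}$, we have
\begin{equation}\label{eq:hu}
U_s=h_u(\log Z),\qquad V_s=h_{-u}(\log Y),\qquad h_u(\xi)=\frac{\sinh(\xi/2)}{\cosh((\xi-u)/2)} .
\end{equation}
Since $|h_u(\xi)|\le|\xi|S_r/r$ for $|\xi|\le r$, it follows that $\|U_s\|_F\le S_r$ for $Z\in\Y_r$, and $\|V_s\|_F\le S_R$ for $Y\in\Y_R$.

\begin{lemma}\label{lem:log}
There are real functions $A_s(Z,E,Y)$, linear in $E$, with $\sn{A_s}\le C$ uniformly in $s$ and
\[
\scal{\Log_ZY}{E}_Z=\scal{\Log_ZI}{E}_Z+\int_0^1\frac{A_s}{D_s}\,ds .
\]
\end{lemma}

\begin{proof}
The identity $\log a=\int_0^1\big(1-(1-s+sa)^{-1}\big)\frac{ds}s$ gives
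$\scal{\Log_ZY}{E}_Z=\int_0^1\tr\big(E(Z^{-1}-M_s^{-1})\big)\frac{ds}s$.
Subtract the case $Y=I$, in which $M_s=Z_s$. By $Z_s^{-1}-M_s^{-1}=sZ_s^{-1}(Y-I)M_s^{-1}$ and \eqref{eq:factor}, the formula holds with
\begin{align*}
A_s&=D_s\tr\big((I-U_sV_s)^{-1}Z_s^{-1}EZ_s^{-1}(Y-I)Y_s^{-1}\big)\\
&=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\det\Big(I+\big[\epsilon Z_s^{-1}EZ_s^{-1}-c_sU_s\big]\big[(Y-I)Y_s^{-1}\big]\Big).
\end{align*}
The quantities $\|Z_s^{-1}\|$, $\|Y_s^{-1}\|$, $\|E\|_F$ and $\|Y-I\|_F$ are at most $e^R$. So both brackets have Frobenius norm at most $C$ when $|\epsilon|=1$. Write the derivative as a Cauchy integral over this circle and apply Lemma~\ref{lem:fock}.
\end{proof}

We turn to the tools for the lower bounds. Let $u,v\in\R^m$ be unit vectors, $m\ge2$, and $z=\scal uv$. Take $Z=\exp(auu^\top)$ and $Y=\exp(-bvv^\top)$ with $a,b>0$. On a plane containing $u$ and $v$, the matrix $Y^{-1}Z$ has determinant $e^{a+b}$ and trace $e^a+e^b+(e^a-1)(e^b-1)z^2$. It is the identity on the orthogonal complement. Therefore
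\[
\loss(Z,Y)=\tfrac12(a+b)^2+2r^2,\qquad \cosh r=\cosh\tfrac{a-b}2+2S_aS_bz^2 .
\]
Let $E$ be the unit tangent of the geodesic $a\mapsto\exp(auu^\top)$. Evaluating the last formula and its $a$-derivative at $b=a$ gives
\begin{equation}\label{eq:rankone}
\loss(Z,Y)=2a^2+8\arsinh^2(S_az),\qquad
\scal{\Log_ZI-\Log_ZY}{E}_Z=2\cosh(a/2)\,g_{S_a}(z),
\end{equation}
where
\[
g_S(z)=\frac{z\arsinh(Sz)}{\sqrt{1+S^2z^2}}=\int_0^1\frac{Sz^2\,dy}{1+S^2(1-y^2)z^2}.
\]
Also $\arsinh^2(Sz)=2\int_0^Sg_\sigma(z)\,d\sigma$. Thus both $g_S(z)$ and $\arsinh^2(Sz)$ have the form
\begin{equation}\label{eq:mixture}
g(z)=\int_{[0,S]}\frac{z^2}{1+\sigma^2z^2}\,d\varpi(\sigma),
\end{equation}
with $\varpi$ a finite positive measure whose support contains $S$.

\begin{lemma}\label{lem:matrix}
Let $g$ be as in \eqref{eq:mixture} with $S>1$, and let $\frac4\pi\arctan(1/S)<\theta<1$. There is $C=C(g,\theta)$ with the following property. If $0<\Lambda\le1/C$, $m\ge C\log(1/\Lambda)$ and $N\ge\Lambda^{-C}$, then there are unit vectors $u_1,\dots,u_N,v_1,\dots,v_N\in\R^m$ and a matrix $W\in\R^{N\times N}$ such that $\|W\|\le\Lambda$ and, for every $j$,
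\[
\sum_l|W_{jl}|\le1,\qquad \sum_lW_{jl}\,g(\scal{u_j}{v_l})\ge\Lambda^\theta .
\]
\end{lemma}

\begin{proof}
Let $\phi=\arctan(1/S)$ and fix $\delta\in(0,1/4)$ with $2(\phi+\delta)<\theta(\pi/2-4\delta)$. Define $\tau$ by $\Lambda=e^{-(\pi/2-4\delta)\tau}$. We may assume $\tau$ large. Put $\Xi=\sqrt{3/\delta}$ and $F(w)=e^{2i\tau w-\delta\tau w^2}$, and define a signed measure $\mu$ on $[-1,1]$ by
\[
\int h\,d\mu=-\int_{-\Xi}^{\Xi}h(\tanh w)\re F(w)\,dw .
\]
Its total variation is at most $\sqrt{\pi/(\delta\tau)}\le1/2$.

\smallskip\noindent{\bf Step 1: Small spherical coefficients.}
On the rectangle $|\re w|\le\Xi$, $0\le\im w\le\pi/4-\delta$ we have $|\tanh w|<1$. By compactness there is $\zeta_0\in(0,1)$ such that $|\sinh w+i\zeta|\le|\cosh w|$ on this rectangle for all real $|\zeta|\le\zeta_0$. For real $w$ the same inequality holds for all $|\zeta|\le1$. Set $m_0=1+\lceil4\tau/\zeta_0^2\rceil$. We construct the vectors in $\R^{m_0}\subseteq\R^m$.

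Let $P_j$ be the Gegenbauer polynomials of the unit sphere of $\R^{m_0}$, with $P_j(1)=1$. Laplace's formula \cite[Ch.~2]{atkinson} states that $P_j(z)=\EE(z+i\zeta\sqrt{1-z^2})^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\R^{m_0-1}$. Hence
\[
\int P_j\,d\mu=-\re\,\EE\int_{-\Xi}^\Xi\Big(\frac{\sinh w+i\zeta}{\cosh w}\Big)^jF(w)\,dw .
\]
The event $|\zeta|>\zeta_0$ has probability at most $2e^{-(m_0-1)\zeta_0^2/2}\le2e^{-2\tau}$ \cite{ball}, and the inner integral is always at most $2\Xi$ in modulus. When $|\zeta|\le\zeta_0$, move the path to the other three sides of the rectangle. We have $|F|\le e^{-(\pi/2-3\delta)\tau}$ on the top side and $|F|\le e^{-2\tau}$ on the vertical sides. Therefore
\begin{equation}\label{eq:coeff}
\sup_{j\ge0}\Big|\int P_j\,d\mu\Big|\le Ce^{-\delta\tau}\Lambda .
\end{equation}

\smallskip\noindent{\bf Step 2: A large integral against $g$.}
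Let $\Gamma(w)=g(1)-g(\tanh w)$. With $b=2\arctan\sigma$,
\[
\Gamma(w)=\int\frac{2\,d\varpi(\sigma)}{(1+\sigma^2)^2(\cosh2w+\cos b)} .
\]
For real $y$ and $0\le b<\pi$ we have, by \cite[3.983]{gr} and with limits taken at $b=0$ or $y=0$,
\[
\int_\R\frac{e^{2iyw}\,dw}{\cosh2w+\cos b}=\frac{\pi\sinh by}{\sin b\,\sinh\pi y}\ge e^{-(\pi-b)|y|}.
\]
The inequality uses $1-e^{-2b|y|}\ge\frac b\pi(1-e^{-2\pi|y|})$. Now $\pi-b=2\arctan(1/\sigma)$, and $\varpi$ charges every neighborhood of $S$. So $\widehat\Gamma(y):=\int\Gamma(w)e^{2iyw}dw\ge ce^{-2(\phi+\delta)|y|}$ for all $y$. If $\xi$ is a centered Gaussian variable of variance $\delta\tau/2$, then
\[
\int_\R\Gamma F\,dw=\EE\,\widehat\Gamma(\tau+\xi)\ge ce^{-2(\phi+\delta)\tau}\,\mathbb P(-2\tau\le\xi\le0),
\]
and the probability tends to $1/2$. The part of this integral outside $[-\Xi,\Xi]$ is $O(e^{-3\tau})$, and $g(1)\int d\mu=o(\Lambda)$ by \eqref{eq:coeff}. By the choice of $\delta$, we get $\int g\,d\mu\ge2\Lambda^\theta$ for large $\tau$.

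\smallskip\noindent{\bf Step 3: Sampling.}
For a unit vector $u$ and a uniform unit vector $v\in\R^{m_0}$, the density of $\scal uv$ is at least $\frac12(1-z^2)^{(m_0-3)/2}$. Thus $\mu$ has a density $f$ with respect to this law, with
\[
|f|\le f_\infty:=2(\cosh\Xi)^{m_0-1}\le\Lambda^{-C_0}
\]
for a constant $C_0$. Let $\mathcal T$ be the operator with kernel $f(\scal uv)$ on $L^2$ of the uniform probability measure. By the Funk--Hecke formula \cite[Ch.~2]{atkinson}, its eigenvalues are $\int P_j\,d\mu$. So $\|\mathcal T\|=o(\Lambda)$.

Draw all $u_j,v_l$ independently and uniformly, and put $W_{jl}=f(\scal{u_j}{v_l})/N$. Define $\mathcal A:L^2\to\R^N$ by $(\mathcal Ah)_j=N^{-1/2}\int f(\scal{u_j}v)h(v)\,dv$. Then $\mathcal A^*\mathcal A$ is an average of $N$ independent rank one operators, with mean $\mathcal T^*\mathcal T$ and Hilbert--Schmidt norm at most $f_\infty^2$. Given the $u_j$, the matrix $WW^\top$ is such an average with mean $\mathcal A\mathcal A^*$. Two variance bounds give
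\[
\EE\|W\|^2\le\|\mathcal T\|^2+2f_\infty^2N^{-1/2}.
\]
If $N\ge\Lambda^{-C}$ with $C$ large, this is $o(\Lambda^2)$, so $\|W\|\le\Lambda$ with probability tending to one.

Given $u_j$, the two row sums in the statement have means at most $1/2$ and at least $2\Lambda^\theta$. By Hoeffding's inequality and a union bound, some row fails with probability at most $4N\exp(-cN\Lambda^2/f_\infty^2)\le4Ne^{-c\sqrt N}$, which tends to zero.
\end{proof}

\subsection{Conclusion of the Proof}

Suppose $r\le R$ and $S_rS_R<1$. After multiplying $U_s$ and dividing $V_s$ by a common scalar, both have Frobenius norm at most $\sqrt{S_rS_R}<1$ on $\Y_r\times\Y_R$. Lemmas~\ref{lem:fock} and~\ref{lem:log} then bound the SELF norm of $\Log$ on this set. Moreover
\begin{equation}\label{eq:radial}
\loss(Z,Y)=\loss(I,Y)-2\int_0^1\big\langle\Log_{Z^y}Y,\tfrac{d}{dy}Z^y\big\rangle_{Z^y}\,dy,
\end{equation}
and the curve $Z^y$ has speed at most $r$. Hence
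\begin{equation}\label{eq:small}
\sn{\Log}+\sn\loss\le C(r,R)\quad\text{on }\Y_r\times\Y_R,\quad\text{whenever }r\le R\text{ and }S_rS_R<1 .
\end{equation}
Taking $r=R<R_1$ proves the first claim.

For the second we use a Gaussian integral, as in \cite{sra}. By \eqref{eq:factor},
\[
D_s^{-1/2}=\frac{(\det Z_s\det Y_s)^{1/2}}{\pi^{m/2}}\int_{\R^m}e^{-(1-s)\xi^\top(Z-e^{-R}I)\xi}\,e^{-s\xi^\top(Y-e^{-R}I)\xi}\,e^{-e^{-R}|\xi|^2}d\xi .
\]
The first two exponentials are at most one, so $\sn{1/D_s}\le e^{3Rm}$. Apply Lemma~\ref{lem:log} and \eqref{eq:radial}.

For the last claim let $N=\lceil e^m\rceil$ and
\begin{equation}\label{eq:kappa}
\kappa_m=\max\Big\{\frac1N\sum_{j,l=1}^NW_{jl}\loss(Z_j,Y_l):\ \|W\|\le1,\ Z_j,Y_l\in\Y_R\Big\}.
\end{equation}
The Cauchy--Schwarz inequality gives $\kappa_m\le\sn\loss$. If $R>R_1$, apply Lemma~\ref{lem:matrix} to $g(z)=\arsinh^2(S_Rz)$, with any $\theta\in(\theta_R,1)$ and $\Lambda=e^{-m/C}$. Use the matrix $W/\Lambda$ and the points $Z_j=\exp(Ru_ju_j^\top)$, $Y_l=\exp(-Rv_lv_l^\top)$. By \eqref{eq:rankone},
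\begin{equation}\label{eq:kappalarge}
\kappa_m\ge8\Lambda^{\theta-1}-2R^2\ge e^{cm}
\end{equation}
for large $m$.\qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

The following lemma keeps the deformed determinant away from zero. Its proof separates the spectrum of $X$ from the reciprocals of the spectrum of $X'$ by a circle through $-1$ and $w$.

\begin{lemma}\label{lem:circle}
Let $w=\varrho e^{2i\phi}$ with $\varrho\ge1$ and $|\phi|<\pi/2$, and let $0\le\kappa<1$. Let $X$ and $X'$ be normal matrices with spectra in $[-\kappa,0]\cup w[0,\kappa]$ and $[-\kappa,0]\cup w^{-1}[0,\kappa]$ respectively. Then $I-XX'$ is invertible and
\[
|\det(I-XX')|^{-1}\le\exp\Big(\frac{2\varrho\,\|X\|_F\|X'\|_F}{(1-\kappa)\cos\phi}\Big).
\]
\end{lemma}

\begin{proof}
Let $o=(\varrho-1)e^{i\phi}/(2\cos\phi)$. For $\xi,\eta\in\mathbb C^m$ put
\[
Q(\xi,\eta)=|\xi|^2-2\re(\bar o\,\eta^*\xi)-\varrho|\eta|^2 .
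\]
The form $Q(X\eta,\eta)$ is diagonal in an orthonormal eigenbasis of $X$. For $y\in[0,\kappa]$, its coefficients at the eigenvalues $-y$ and $yw$ are $(y-1)(y+\varrho)$ and $\varrho(y-1)(\varrho y+1)$. So $Q(X\eta,\eta)\le0$. Likewise, the coefficients of $Q(\xi,X'\xi)$ at the eigenvalues $-y$ and $y/w$ are $(1-y)(1+\varrho y)$ and $(1-y)(1+y/\varrho)$. So $Q(\xi,X'\xi)\ge(1-\kappa)|\xi|^2$.

For a unit vector $\xi$ and $\eta=X'\xi$, we conclude that
\[
1-\kappa\le Q(\xi,\eta)-Q(X\eta,\eta)\le(1+\varrho+2|o|)\,|\xi-X\eta|\le\frac{2\varrho}{\cos\phi}\,|(I-XX')\xi| .
\]
This bounds $\|(I-XX')^{-1}\|$. Finally write $(I-XX')^{-1}=I+XX'(I-XX')^{-1}$ and use $|\det(I+M)|\le e^{\|M\|_1}$, where $\|\cdot\|_1$ is the trace norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
{\bf Step 1: Parameters.} For $\beta\in(1/2,1)$ let $\chi(w)=\frac4\pi\arctan(w^{-\beta})$. Choose $\beta$ close to $1/2$ and $\delta>0$ small, so that
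\[
(1+\delta)\tanh(R/2)<1,\qquad \chi(w_1)>\theta\quad\text{for}\quad w_1=(1+\delta)^2\max\{1,S_R\}^2 .
\]
This is possible because $\chi(w_1)\to\min\{1,\theta_R\}$ as $\beta\to1/2$ and $\delta\to0$. Choose $w_2>w_1$ with $\chi(w_2)\le\chi(w_1)-\theta$, and let
\[
\Omega=\{w:\ 1<|w|<w_2,\ |\arg w|<\pi/(2\beta)\}.
\]
Let $\Gamma_0$ be the part of the positively oriented boundary of $\Omega$ on the unit circle.

\smallskip\noindent{\bf Step 2: Deformation.} Fix $s$, and write $U=U_s$, $V=V_s$. The function $h_u$ in \eqref{eq:hu} is increasing and satisfies $h_u(-\xi)=-h_{-u}(\xi)$. Put $p=h_{|u|}(R)$ and $p'=h_{-|u|}(R)$. Then
\[
0<p'\le p\le S_R,\qquad pp'=\frac{2S_R^2}{\cosh R+\cosh u}\le\tanh^2(R/2),
\]
and so $p'\le\tanh(R/2)$. If $u<0$, replace $(U,V)$ by $(-U,-V)$, which leaves $UV$ unchanged. The spectra of $U$ and $V$ then lie in $[-p',p]$ and $[-p,p']$ respectively.

Write $U=U_+-U_-$ and $V=V_+-V_-$ for the decompositions into positive and negative parts. Let $P=(1+\delta)\max\{1,p\}$ and
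\[
U(w)=\frac wPU_+-PU_-,\qquad V(w)=\frac PwV_+-\frac1PV_-,\qquad \Phi_s(w)=\det\big(I-U(w)V(w)\big)^{-1}.
\]
At $w_s=P^2\in[(1+\delta)^2,w_1]$ we have $U(w_s)=PU$ and $V(w_s)=V/P$. Hence $\Phi_s(w_s)=1/D_s$.

The four matrices $U_+/P$, $PU_-$, $PV_+$ and $V_-/P$ have Frobenius norm at most $C$, and operator norm at most
\[
\kappa=\max\{(1+\delta)^{-1},\,(1+\delta)\tanh(R/2)\}<1 .
\]
Since $U_+U_-=V_+V_-=0$, the matrices $U(w)$ and $V(w)$ are normal, with spectra as in Lemma~\ref{lem:circle}. Thus $\Phi_s$ is holomorphic in $\Omega$ and continuous on its closure. Lemmas~\ref{lem:circle} and~\ref{lem:fock} give, uniformly in $s$ and $m$,
\begin{equation}\label{eq:phi}
\|\Phi_s(w)\|_\infty\le C\quad(w\in\overline\Omega),\qquad \sn{\Phi_s(w)}\le C\quad(w\in\Gamma_0).
\end{equation}

\smallskip\noindent{\bf Step 3: Continuation.} The map $\zeta=w^{-\beta}$ sends $\Omega$ into the right half of the unit disc, where
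\[
\re\arctan\zeta=\frac12\arctan\frac{2\re\zeta}{1-|\zeta|^2}\le\arctan|\zeta| .
\]
So $0\le\re\chi\le1$ in $\Omega$. Except at the two endpoints of $\Gamma_0$, $\re\chi$ equals $1$ on $\Gamma_0$, vanishes on the radial sides, and is at most $\chi(w_2)$ on the outer arc. Since $\chi(w_s)\ge\chi(w_1)$, the factor $e^{\tau(\chi(w)-\chi(w_s))}$ has modulus at most $e^{(1-\theta)\tau}$ on $\Gamma_0$ and at most $e^{-\theta\tau}$ on the rest of the boundary. Define
\[
J_{s,\tau}=\frac1{2\pi i}\int_{\Gamma_0}\Phi_s(w)\,e^{\tau(\chi(w)-\chi(w_s))}\frac{dw}{w-w_s}.
\]
The same integral over all of $\partial\Omega$ equals $1/D_s$. Indeed, Cauchy's formula applies because the numerator is bounded, holomorphic, and continuous up to the boundary except at two points. The distance from $w_s$ to $\partial\Omega$ is bounded below uniformly in $s$, so \eqref{eq:phi} yields
\[
\|1/D_s-J_{s,\tau}\|_\infty\le Ce^{-\theta\tau},\qquad\sn{J_{s,\tau}}\le Ce^{(1-\theta)\tau}.
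\]
Since $A_s$ is linear in $E$, we can define a field by
\begin{equation}\label{eq:Gtau}
\scal{G_\tau(Z,Y)}{E}_Z=\scal{\Log_ZI}{E}_Z+\int_0^1A_s\,\re J_{s,\tau}\,ds .
\end{equation}
Both bounds now follow from Lemma~\ref{lem:log}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sp}}\label{app:sp}

\subsection{Auxiliary Results}

Expectations below include an independent test point $x$. The bias bound in the next lemma follows the exchangeability argument of \cite{mourtada}.

\begin{lemma}\label{lem:krr}
Let $\rho\in\PP(B)$ and $n\lambda\ge1$. For a Borel field $G$, put
\[
e(x,Z)=\Big|\sum_i\alpha_i^\lambda(x)G(Z,Y_i)-\EE[G(Z,Y)|x]\Big|_Z .
\]
Then $\EE\sup_Ze(x,Z)^2\le\sn G^2\big(\lambda B^2+\frac1{n\lambda}\big)$. If $Z(\cdot):\X\to\Y_R$ is measurable and independent of the sample, then
\[
\EE\,e(x,Z(x))^2\le\sn G^2\,\lambda B^2+\frac{\|G\|_\infty^2}{n\lambda}.
\]
\end{lemma}

\begin{proof}
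Take a representation of $G$ with $\|\psi\|\le1$ and $\|\varphi\|\le a$. By Assumption~\ref{asm}, $\EE[\psi(Y)|x]=\Theta k_x$, where $k_x=k(x,\cdot)$ and $\|\Theta\|_{\rm HS}\le B$. Let $\Sigma=\sum_ik_{x_i}\otimes k_{x_i}+n\lambda I$. Then $\alpha_i=\scal{k_{x_i}}{\Sigma^{-1}k_x}$, so
\[
\sum_i\alpha_i^2\le\frac1{n\lambda},\qquad b:=\sum_i\alpha_i\Theta k_{x_i}-\Theta k_x=-n\lambda\,\Theta\Sigma^{-1}k_x .
\]
With $\Sigma'=\Sigma+k_x\otimes k_x$ we have $\Sigma^{-1}k_x=(1+\scal{k_x}{\Sigma^{-1}k_x})\Sigma'^{-1}k_x$, and the scalar factor is at most $2$. The $n+1$ inputs are exchangeable, so
\[
\EE\|b\|^2\le\frac{4(n\lambda)^2}{n+1}\,\EE\tr\big(\Theta\Sigma'^{-1}(\Sigma'-n\lambda I)\Sigma'^{-1}\Theta^*\big)\le\lambda B^2 .
\]
Here we used $y/(y+n\lambda)^2\le1/(4n\lambda)$ for $y\ge0$.

For the first claim, $\sup_Ze(x,Z)\le a\|\sum_i\alpha_i\psi(Y_i)-\Theta k_x\|$. Given the inputs, the vector inside the norm has mean $b$ and variance at most $\sum_i\alpha_i^2$. For the second claim, condition also on $Z(\cdot)$. The error vector then lies in a fixed tangent space, its mean has norm at most $a\|b\|$, and its variance is at most $\|G\|_\infty^2\sum_i\alpha_i^2$. Let $a$ decrease to $\sn G$.
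\end{proof}

\begin{lemma}\label{lem:step}
Let $v$ and $Z^*$ be as in \eqref{eq:convex}, let $Z\in\Y_R$ and let $|\widehat v-v(Z)|_Z\le e$. With $\gamma=1/(4L^3)$ and $q=1-\gamma/2$,
\[
\loss\big(\Pi(\Exp_Z\gamma\widehat v),Z^*\big)\le q\,\loss(Z,Z^*)+e^2 .
\]
\end{lemma}

\begin{proof}
Put $d=d(Z,Z^*)$. By \eqref{eq:convex} and \eqref{eq:cosine}, the left side is at most
\[
d^2-2\gamma d^2+2\gamma ed+2L\gamma^2(L^2d^2+e^2)\le(1-\gamma/2)d^2+\tfrac32\gamma e^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Part (a)}

Let $v(Z)=\EE[\Log_ZY|x]$, $\widehat v(Z)=\sum_i\alpha_i^\lambda(x)\Log_ZY_i$ and $e=\sup_Z|\widehat v(Z)-v(Z)|_Z$. Lemma~\ref{lem:krr} gives $\EE e^2\le2\sn{\Log}^2B/\sqrt n$. At the minimizer $Z=\fhat_\lambda(x)$, the objective has nonnegative derivative along the geodesic towards $f^*(x)$. Thus $\scal{\widehat v(Z)}{\Log_Zf^*(x)}_Z\le0$. By \eqref{eq:convex}, $d(Z,f^*(x))\le e$, and the excess risk bound follows.

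For gradient descent, run \eqref{eq:rgd} with this $\widehat v$ at every step. Lemma~\ref{lem:step} gives $\loss(Z_T,f^*(x))\le q^TR^2+e^2/(1-q)$, so it suffices that $q^T\le n^{-1/2}$.\qed

\subsection{Proof of Part (b)}

Let $N=\lceil e^m\rceil$, $B^2=6N$, $n=2Nm^2$ and $\nu=2n\lambda$. We distinguish two cases.

\smallskip\noindent{\bf Case 1: $\nu<2$.} Let the input be uniform on the $n$ points $(e_0+e_j)/\sqrt2$, $1\le j\le n$, where the $e_j$ are orthonormal. Let the output be $\exp(\sigma Ruu^\top)$, with $u$ a fixed unit vector and $\sigma$ an independent fair sign. Conditional means are constant, so $\rho\in\PP(\sqrt2)\subseteq\PP(B)$, and $f^*=I$.

Suppose input $j$ occurs $n_j$ times in the sample, and put $\omega_j=n_j/(n_j+\nu)$. For scalar labels with averages $\bar h_j$, the ridge fit at input $j$ is
\[
\omega_j\bar h_j+(1-\omega_j)\frac{\sum_l\omega_l\bar h_l}{1+\sum_l\omega_l}.
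\]
So the weights $\alpha_i$ are nonnegative with sum at most one, and one of them is at least $1/3$ if $n_j=1$. The prediction is $\exp(\bar\sigma Ruu^\top)$ with $\bar\sigma=\sum\alpha_i\sigma_i/\sum\alpha_i$. If $n_j=1$, then $\EE\bar\sigma^2\ge1/9$ given the inputs. The test input occurs exactly once with probability at least $1/e$. By \eqref{eq:convex}, the expected excess risk is at least $R^2/(9e)$.

\smallskip\noindent{\bf Case 2: $\nu\ge2$.} All $o(1)$ terms refer to $m\to\infty$ and are uniform in $\nu$. Take a maximizer in \eqref{eq:kappa} and change the sign of $W$, so that $\frac1N\sum W_{jl}\loss(Z_j,Y_l)=-\kappa_m$. Put
\[
\widetilde W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad \epsilon=\frac{4R^2}{\kappa_m},\qquad p=\frac\nu{m^2+\nu},\qquad \mathsf K=\frac12\Big(I-\frac\epsilon p\widetilde W\Big)^{-1}.
\]
Since $p\ge m^{-2}$, \eqref{eq:kappalarge} gives $\epsilon/p=o(1)$. Hence $\frac13I\preceq\mathsf K\preceq I$ for large $m$, and $\mathsf K$ is the Gram matrix of $2N$ points in the unit ball. Let the input be uniform on these points. Let the output be $I$ at each of the first $N$ points, and $Y_l$ at point $N+l$. Since $\mathsf K^{-1}\preceq3I$, any function on these points with values in the unit ball of $\hh$ has an interpolant of squared norm at most $6N$. So $\rho\in\PP(B)$.

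Let $D$ be the diagonal matrix of sample counts. By Chernoff's bound, the event $\|D/m^2-I\|\le m^{-1/4}$ fails with probability at most $4Ne^{-m^{3/2}/3}=o(1)$. We work on this event. With $P=\nu(D+\nu I)^{-1}$, ridge regression maps a vector of noiseless labels to its fitted values by the matrix
\[
(D+n\lambda\mathsf K^{-1})^{-1}D=\Big(I-\frac\epsilon pP\widetilde W\Big)^{-1}(I-P)=(1-p)\big[D'+\epsilon(\widetilde W+\mathsf R)\big].
\]
Here $D'=(I-P)/(1-p)$ is diagonal and $\|D'-I\|=o(1)$. Also $\|P/p-I\|=o(1)$, so the Neumann series gives $\|\mathsf R\|=o(1)$.

For $Z'_1,\dots,Z'_N\in\Y_R$, let $\Psi(Z')$ be the average over $j\le N$ of the objective in \eqref{eq:sp} at input $j$ and candidate $Z_j'$, divided by $1-p$. By \eqref{eq:kappa}, each of the two upper blocks of $\mathsf R$ contributes at most $\epsilon\|\mathsf R\|\kappa_m=o(1)$ in absolute value. Thus, uniformly in $Z'$,
\[
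\Psi(Z')=\frac1N\sum_j\loss(Z_j',I)+\frac\epsilon N\sum_{j,l}W_{jl}\loss(Z_j',Y_l)+o(1).
\]
The choice $Z_j'=Z_j$ shows that $\min\Psi\le-3R^2+o(1)$.

Fix $r\in(0,R)$ with $S_rS_R<1$, and suppose that at most $N/2$ of the $Z_j'$ lie outside $\Y_r$. By \eqref{eq:small}, the rows with $Z_j'\in\Y_r$ contribute $O(\epsilon)=o(1)$ to the second sum. The other rows contribute at most $\epsilon\kappa_m/\sqrt2$ in absolute value. To see this, stack two copies of these rows, each divided by $\sqrt2$, and pad with zero rows. The resulting $N\times N$ matrix has norm at most one, so \eqref{eq:kappa} applies to it. Hence $\Psi(Z')\ge-2\sqrt2R^2-o(1)$, which exceeds $\min\Psi$ for large $m$.

The predictions of $\fhat_\lambda$ minimize $\Psi$. So more than $N/2$ of them are at distance greater than $r$ from the correct output $I$. On our event the excess risk is at least $r^2/4$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

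\subsection{Upper Bound}

By Theorem~\ref{thm:approx}, $\|H_\ell\|_\infty\le Ce^{-\theta\ell}$ and $\sn{H_\ell}\le Ce^{(1-\theta)\ell}$. Consider a batch of size $n'$, put $t'=B^2/n'$, and let $Z(\cdot)$ be independent of the batch. For $\ell\le J$ we have $n'\lambda_\ell=e^{-\ell}/\sqrt{t'}\ge1$. By the second part of Lemma~\ref{lem:krr}, the mean squared error of scale $\ell$ in \eqref{eq:vhat} is at most
\[
Ce^{2(1-\theta)\ell}e^{-\ell}\sqrt{t'}+Ce^{-2\theta\ell}e^{\ell}\sqrt{t'}\le Ce^{(1-2\theta)\ell}\sqrt{t'} .
\]
The fields $H_\ell$ sum to $G_J$. By Minkowski's inequality, the root mean squared error of $\widehat v(x,Z(x))$ as an estimate of $\EE[\Log_{Z(x)}Y|x]$ is at most
\[
Ct'^{1/4}\sum_{\ell=0}^Je^{(1/2-\theta)\ell}+Ce^{-\theta J}\le Ct'^{\vartheta/2}.
\]
The last step uses $\theta\ne1/2$, $\vartheta=\min\{\theta,1/2\}$ and $\sqrt{t'}\le e^{-J}\le e\sqrt{t'}$.

In \eqref{eq:rgd}, the map $x\mapsto Z_{j-1}$ is independent of batch $j$. The choice of $T$ gives
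\[
n_j\ge B^2,\qquad \frac{B^2}{n_j}\le\frac{2t\,q^{-(T-j)}}{1-q},\qquad q^T\le\frac{2t}{1-q}.
\]
Iterating Lemma~\ref{lem:step},
\[
\EE\,\loss(Z_T,f^*(x))\le q^TR^2+Ct^\vartheta\sum_{j=1}^Tq^{(1-\vartheta)(T-j)}\le Ct^\vartheta .
\]
Part (a) follows from \eqref{eq:convex}.\qed

\subsection{Lower Bound}

Let the input be uniform on the points $x_{ji}=(e_j+e_{ji})/\sqrt2$ with $j\le N$ and $i\le M$, where all the $e_j,e_{ji}$ are orthonormal. For vectors $a_j,b_{ji}\in\hh$, the function $x_{ji}\mapsto a_j+b_{ji}$ has a linear extension of squared norm
\begin{equation}\label{eq:norm}
2\sum_j\|a_j\|^2+2\sum_{j,i}\|b_{ji}\|^2 .
\end{equation}
By \eqref{eq:convex}, it suffices to bound $\EE\,\loss(\fhat(x),f^*(x))$ from below, on average over a family in $\PP(B)$.

\smallskip\noindent{\bf Step 1: The Euclidean bound.} This is Assouad's argument. Take $N=1$, $h^2=\sqrt t/8$ and $M=\lceil4nh^2\rceil$, and fix a unit vector $u$. For $\omega\in\{\pm1\}^M$, let the output at $x_{1i}$ be $\exp(\pm Ruu^\top)$ with probabilities $(1\pm h\omega_i)/2$. For $\|\psi\|\le1$, \eqref{eq:norm} is at most $2+2Mh^2\le9/4+B^2/8\le B^2$ when $B\ge2$. So these distributions lie in $\PP(B)$.

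Changing $\omega_i$ moves $f^*(x_{1i})$ by $2hR$. The two laws of the sample have Kullback--Leibler divergence at most $3nh^2/M\le3/4$, and hence total variation distance at most $2/3$. Averaging over $\omega$ gives $\EE\,\loss(\fhat(x),f^*(x))\ge h^2R^2/3=R^2\sqrt t/24$. This proves the last claim of (b), and all of (b) when $R<R_2$.

\smallskip\noindent{\bf Step 2: Pairs of conditional laws.} Now let $R\ge R_2$. We may assume $\theta_R<\vartheta<1$. Choose $a\in(R_1,R)$ with $\theta_a<\vartheta$, and $p\in(0,1)$ with $2Rp/(1-p)\le R-a$. Set
\[
\Lambda=\sqrt{t/68},\qquad N=\lfloor B^2/4\rfloor,\qquad M=\lceil16/t\rceil .
\]
Then $4M\Lambda^2\le1$ and $NM\ge2n$. Under the hypotheses of (b), Lemma~\ref{lem:matrix} applies to $g_{S_a}$ with exponent $\vartheta$. Put
\[
Z_j=\exp(au_ju_j^\top),\qquad Y_l=\exp(-av_lv_l^\top),\qquad \sigma_j=\sum_lW_{jl}(\delta_{Y_l}-\delta_I).
\]
The signed measure $\sigma_j$ has mass zero and total variation at most $2$. So $\sigma_j=\nu_j^1-\nu_j^0$ for two probability measures on $\Y_R$. Define
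\[
Q_j=\Exp_{Z_j}\Big(-\frac p{1-p}\int\Log_{Z_j}Y\,d\nu_j^0(Y)\Big),\qquad
\rho_j^b=(1-p)\delta_{Q_j}+p\,\nu_j^b\quad(b=0,1).
\]
The choice of $p$ ensures $Q_j\in\Y_R$. By construction $\int\Log_{Z_j}Y\,d\rho_j^0=0$, so the mean of $\rho_j^0$ is $Z_j$. By \eqref{eq:rankone} and Lemma~\ref{lem:matrix},
\[
\Big|\int\Log_{Z_j}Y\,d\rho_j^1\Big|_{Z_j}=p\,\Big|\int\Log_{Z_j}Y\,d\sigma_j\Big|_{Z_j}\ge2p\sum_lW_{jl}\,g_{S_a}(\scal{u_j}{v_l})\ge2p\Lambda^\vartheta .
\]
By \eqref{eq:convex}, the means of $\rho_j^0$ and $\rho_j^1$ are at distance at least $2p\Lambda^\vartheta/L$.

\smallskip\noindent{\bf Step 3: Membership in the model.} For $\omega\in\{0,1\}^{N\times M}$, let the conditional law at $x_{ji}$ be $\rho_j^{\omega_{ji}}$. For $\|\psi\|\le1$, the conditional mean of $\psi(Y)$ is $a_j+b_{ji}$, where
\[
a_j=\int\psi\,d\rho_j^0,\qquad b_{ji}=p\,\omega_{ji}\sum_lW_{jl}\big(\psi(Y_l)-\psi(I)\big).
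\]
Since $\|W\|\le\Lambda$, we have $\sum_j\|b_{ji}\|^2\le4N\Lambda^2$ for each $i$. So \eqref{eq:norm} is at most $2N+8NM\Lambda^2\le4N\le B^2$, and every $\omega$ gives a member of $\PP(B)$.

\smallskip\noindent{\bf Step 4: Unobserved inputs.} Draw $\omega$ uniformly. Since $NM\ge2n$, the test input $x_{ji}$ is absent from the sample with probability at least $1/2$. In that case $\omega_{ji}$ is a fair bit given the sample. The conditional expected squared distance of any prediction from $f^*(x_{ji})$ is then at least a quarter of the squared distance between the two possible means. Hence
\[
\EE\,\loss(\fhat(x),f^*(x))\ge\frac{p^2\Lambda^{2\vartheta}}{2L^2}\ge ct^\vartheta ,
\]
which proves (b).\qed

\section{Proof of Proposition~\ref{prop:hyp}}\label{app:hyp}

Use the hyperboloid model of curvature $-1$, with the ball centered at $(1,0)$. Its points are $z=z_0(1,\bar z)$ with $1\le z_0\le\cosh R$ and $|\bar z|\le\tanh R$. Writing $d=d(z,y)$ and $[\cdot,\cdot]$ for the Minkowski form, we have
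\[
\cosh d=z_0y_0(1-\scal{\bar z}{\bar y}),\qquad\scal{\Log_zy}{E}_z=\frac d{\sinh d}\,[y,E].
\]
The vectors $y$ and $E$ have Euclidean norm at most $C$, so $[y,E]$ has SELF norm at most $C$. For the other factor,
\[
\frac d{\sinh d}=\int_0^\infty\frac{ds}{\cosh s+\cosh d}=\int_0^\infty\sum_{j\ge0}\scal{\bar z}{\bar y}^jf_{j,s}(z_0y_0)\,ds,\qquad f_{j,s}(\xi)=\frac{\xi^j}{(\cosh s+\xi)^{j+1}} .
\]
For $\xi\ge1$, both $|f_{j,s}|$ and $|f_{j,s}'|$ are at most $(2j+1)/\cosh s$. The identity
\[
f_{j,s}(z_0y_0)=f_{j,s}(z_0)+\int_1^{\cosh R}z_0f_{j,s}'(z_0\xi)\,\mathbf 1\{\xi\le y_0\}\,d\xi
\]
therefore bounds the SELF norm of $f_{j,s}(z_0y_0)$ by $C(j+1)/\cosh s$. The norm of $\scal{\bar z}{\bar y}^j$ is at most $\tanh^{2j}R$. Summing over $j$ and integrating over $s$ gives $\sn{\Log}\le C$.

The proof of Theorem~\ref{thm:sp}(a) uses only \eqref{eq:convex}, \eqref{eq:cosine}, the projection $\Pi$ and Lemma~\ref{lem:krr}. All of these hold in hyperbolic space with the same $L$, so the risk bound follows.\qed

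\end{document}
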